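# A SHARP HYBRIDIZATION THRESHOLD FOR THREE-TERM RMIL CONJUGATE GRADIENT METHODS SOLVING MONOTONE EQUATIONS WITHOUT PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salihu, Kumam, Salihu and Seangwattana combined two three-term RMIL conjugate gradient (CG) directions through a hybridization parameter $\eta$. We ask for which $\eta$ the combined direction solves monotone equations without the hyperplane projection that CG methods normally use. The threshold is $3/2$. If $\eta\le 3/2$, which covers every convex combination, then on a planar rotation no choice of positive step sizes and restarts brings an iterate closer to the solution than the starting point. For each fixed $\eta>3/2$, a simple backtracking rule makes the iterates converge for every continuous pseudomonotone map on $\mathbb R^n$ that has a zero. For monotone $L$-Lipschitz maps with a zero and a small constant step, the residual of the last iterate is $O(k^{-1/2})$, and this order is sharp. As $\eta\downarrow3/2$, the limit on constant steps that guarantee convergence on this class is $(1+o(1))\sqrt{2\eta-3}/L$. The results are applied to a three degrees of freedom (3DOF) robotic model.

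**Mathematics Subject Classification.** 47H05, 65H10, 65K05, 90C30.

**Keywords.** Three-term conjugate gradient method, hybridization parameter, monotone equations, global convergence, last-iterate rate.

## 1. Introduction

We study the system
$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$
where $g:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $(g(x)-g(x'))^T(x-x')\ge0$ for all $x,x'$. Gradients of convex functions are of this kind. So are the maps of convex-concave saddle point problems, which are usually not gradients. CG directions use only values of $g$, so the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots, \tag{1.2}$$
makes sense for (1.1). We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm.

Rivaie *et al.* [15] introduced the coefficient
$$\beta_k=\beta_k^{\rm RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2}, \tag{1.3}$$
and Liu *et al.* [10] built a three-term direction on it. Salihu *et al.* [17] obtained a second direction by the Gram–Schmidt device of Cheng [3] and mixed the two with weights $1-\eta_k$ and $\eta_k$. Their NTTRMIL method for minimization selects $\eta_k$ by a secant argument. However, every value of $\eta_k$ gives sufficient descent, and all values give the same direction under exact line search. This raises the question of what the parameter controls. We show that it decides whether (1.2) can solve (1.1).

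The standard way to use a CG direction for (1.1) is the scheme of Solodov and Svaiter [19]. A line search finds a trial point, the current iterate is projected onto a separating hyperplane through that point, and $g$ is evaluated again. This approach is followed in [9], in [8] for an RMIL direction, and recently in [7] without Lipschitz continuity. Methods that search on the residual need no projection, and one of them [4] already combines the Polak–Ribière–Polyak analogues of the two directions. They exploit the decrease of $\|g\|$ along $-g$, which is absent when the Jacobian is skew-symmetric.

Outside the CG literature, the optimistic gradient method
$$x_{k+1}=x_k-\alpha(g_k+c\,y_{k-1}) \tag{1.4}$$
needs no hyperplane projection. See [11,14] for $c=1$ and [1,12] for other coefficients. For $c=1$, last-iterate rates on Lipschitz monotone problems are proved in [2,5,6], a line search for merely continuous operators is given in [13], and sharp step sizes are studied in [18]. We borrow from this work the use of an auxiliary sequence, the rotation as a test problem, and the idea of [6] of applying monotonicity at points that the method never evaluates.

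We shall see that the hybrid RMIL iteration resembles (1.4) with $c=\eta-1$. The results just cited do not cover it, because its coefficients are nonlinear functions of the iterates and the extra terms can be as large as $c\,y_{k-1}$ itself. We know of no earlier CG direction for which (1.2) alone has been proved to solve every solvable continuous monotone equation. The contributions are as follows.

- For each fixed $\eta>3/2$, and for bounded variable parameters that stay above $3/2$ by a fixed margin and rise by at most $1/2$ per step, the iterates converge under backtracking whenever $g$ is continuous, pseudomonotone and has a zero (Theorem 3.4).
- If $\eta_k\le3/2$ for all $k$, then every rule for positive step sizes and restarts fails on a planar rotation. The NTTRMIL directions fail there too (Theorem 4.1).
- For monotone Lipschitz maps with a zero and small constant steps, we bound the residual of the last iterate. For constant $\eta\in(3/2,2]$ and large $k$, the bound is sharp up to an absolute factor (Theorems 3.6 and 4.2).
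- On the same class, the boundary of guaranteed convergence for small constant steps is $2\eta-3=(\alpha L)^2+O((\alpha L)^3)$ (Theorem 4.3).

Section 2 presents the directions and the algorithm. Section 3 contains the convergence analysis and Section 4 the sharpness results. Section 5 treats the robotic model, and Section 6 concludes.

## 2. Descent property of the hybrid direction and algorithm

Let $d_0=-g_0$ and $P_k=I-g_kg_k^T/\|g_k\|^2$. For $k\ge1$, the directions of [10,17] are
$$d_k^{\rm RMIL1}=-g_k+\beta_kd_{k-1}-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}\,y_{k-1},\qquad d_k^{\rm RMIL2}=-g_k+\beta_kP_kd_{k-1},$$
and the hybrid direction is
$$d_k=(1-\eta_k)\,d_k^{\rm RMIL1}+\eta_k\,d_k^{\rm RMIL2}. \tag{2.1}$$
We allow any real $\eta_k$. Put
$$c_k=\eta_k-1,\qquad q_k=-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2},\qquad \epsilon_k=\frac{g_k^Ty_{k-1}}{\|g_k\|^2},\qquad N_k=\|g_k\|^2 .$$
The vector $\beta_kd_{k-1}+q_ky_{k-1}$ is orthogonal to $g_k$, so (2.1) becomes
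$$d_k=-g_k+w_k,\qquad w_k=\beta_kP_kd_{k-1}-c_kq_kP_ky_{k-1}. \tag{2.2}$$
Hence $g_k^Tw_k=0$, $g_k^Td_k=-N_k$ and $\|d_k\|^2=N_k+\|w_k\|^2$. We set $y_{-1}=y_{-2}=w_0=0$, $\beta_0=\epsilon_0=0$ and $q_0=1$.

The Cauchy–Schwarz inequality in $\mathbb R^2$ gives $|g_k^Ty|\,\|P_kd\|+|g_k^Td|\,\|P_ky\|\le\|g_k\|\|y\|\|d\|$ for any vectors $y,d$. Therefore
$$\|w_k\|\le\max\{1,|c_k|\}\,\frac{\|g_k\|\,\|y_{k-1}\|}{\|d_{k-1}\|}. \tag{2.3}$$

**Remark 2.1.** No threshold appears in minimization. Suppose that $g=\nabla f$ is $L$-Lipschitz, $\eta_k\in[0,2]$, and the step is a constant $\alpha$ with $h=\alpha L<1$. Then (2.3) gives $\|w_k\|\le h\|g_k\|$, and so
$$f(x_{k+1})\le f(x_k)-\alpha\big(1-\tfrac h2(1+h^2)\big)N_k .$$
Thus $g_k\to0$ for all these parameters if $f$ is bounded below.

For (1.1) we use the following procedure.

> **Algorithm 1: hybrid RMIL method without projection.**
>
> **Step 1:** Choose $x_0$, $\alpha_{-1}>0$, $b\ge2$ and $0<\sigma\le1/(40b^2)$. If $g_0=0$, stop. Set $k=0$.
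>
> **Step 2:** Choose $\eta_k\in[3/2,b]$, with $\eta_k\le\eta_{k-1}+1/2$ if $k\ge1$. Compute $d_k$ by (2.1), with $d_0=-g_0$.
>
> **Step 3:** Let $\alpha_k$ be the largest of $\alpha_{k-1},\alpha_{k-1}/2,\alpha_{k-1}/4,\dots$ such that
> $$\|g(x_k+\alpha_kd_k)-g_k\|\le\sigma\|g_k\|. \tag{2.4}$$
>
> **Step 4:** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

**Remark 2.2.** Step 3 terminates by continuity, and (2.4) gives
$$(1-\sigma)\|g_k\|\le\|g_{k+1}\|\le(1+\sigma)\|g_k\|. \tag{2.5}$$
We assume $g_0\ne0$ throughout, so the sequence is infinite. The accepted trial point is the next iterate. The restart rule of [17] is not used in Algorithm 1.

## 3. Convergence analysis

Let $X^*$ be the set of zeros of $g$.

**Assumption 3.1.**

1. The map $g$ is continuous, $X^*\neq\emptyset$, and $g(x)^T(x-x^*)\ge0$ for all $x\in\mathbb R^n$ and $x^*\in X^*$.
2. There is $\delta\in(0,1]$ such that $40b^2\sigma\le\delta\le2\eta_k-3$ for all $k$.

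Part 1 holds for every continuous monotone or pseudomonotone map with a zero. Part 2 can be met for any constant $\eta>3/2$ by taking $b=\max\{2,\eta\}$, $\delta=\min\{1,2\eta-3\}$ and $\sigma=\delta/(40b^2)$. With $b=2$, it also allows any adaptive formula for $\eta_k$ clipped to $[(3+\delta)/2,2]$.

We first record some estimates. Step 1 implies $b^2\sigma\le1/40$, $b\sigma\le1/80$ and $\sigma\le1/160$, and we use these bounds freely.

**Theorem 3.2.** *The sequences generated by Algorithm 1 satisfy*
$$\|w_k\|\le b\sigma\|g_k\|,\qquad\|w_k\|\le b\|y_{k-1}\|,\qquad \max\{|\beta_k|,|\epsilon_k|,|q_k-1|\}\le1.05\sigma, \tag{3.1}$$
*and*
$$d_k=-(1-c_k\epsilon_k)g_k-c_ky_{k-1}+r_k,\qquad\|r_k\|\le1.05\,b\sigma\,(\|y_{k-1}\|+\|y_{k-2}\|). \tag{3.2}$$

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Since $\max\{1,c_k\}\le b-1$ and $\|d_{k-1}\|\ge\|g_{k-1}\|$, the bounds on $w_k$ follow from (2.3)–(2.5). Likewise, $|\beta_k|\le\sigma(1+\sigma)$ and $|\epsilon_k|\le\sigma/(1-\sigma)$. The identity
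$$(1-q_k)\|d_{k-1}\|^2=\|w_{k-1}\|^2+d_{k-1}^Ty_{k-1} \tag{3.3}$$
gives $|1-q_k|\le b^2\sigma^2+\sigma$. This proves (3.1).

Next, $P_ky_{k-1}=y_{k-1}-\epsilon_kg_k$ and $P_kd_{k-1}=P_k(w_{k-1}+y_{k-1})$. Hence (2.2) gives the identity in (3.2) with
$$r_k=\beta_kP_k(w_{k-1}+y_{k-1})+c_k(1-q_k)P_ky_{k-1}.$$
The bound on $r_k$ follows from (3.1). □

The main idea is that Algorithm 1 carries out a hyperplane projection implicitly. To see this, define
$$M_k=\alpha_k+\beta_{k+1}\alpha_{k+1}+\beta_{k+1}\beta_{k+2}\alpha_{k+2}+\cdots .$$
This quantity depends on the future of the run and is used only in the analysis. The steps are nonincreasing, so by (3.1) the series converges and
$$M_k=\alpha_k+\beta_{k+1}M_{k+1},\qquad|M_k-\alpha_k|\le1.1\sigma\alpha_k. \tag{3.4}$$
Set
$$\mu_k=M_kq_k(c_k-\eta_k\epsilon_k),\qquad\nu_k=c_{k+1}M_{k+1}q_{k+1}-M_k, \tag{3.5}$$
$$\hat x_k=x_k+M_kw_k,\qquad z_k=\hat x_k+\mu_kg_k .$$

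**Theorem 3.3.** *For Algorithm 1 we have $z_{k+1}=\hat x_k+\nu_kg_k$ and*
$$|\mu_k-c_k\alpha_k|\le4b\sigma\alpha_k,\qquad|\nu_k-(c_{k+1}\alpha_{k+1}-\alpha_k)|\le4b\sigma\alpha_k. \tag{3.6}$$
*If part 1 of Assumption 3.1 holds, then for every $x^*\in X^*$,*
$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-(\mu_k^2-\nu_k^2)N_k. \tag{3.7}$$

*Proof.* For $k\ge1$ we have $\beta_kP_kd_{k-1}=\beta_kd_{k-1}+q_k\epsilon_kg_k$. Thus (2.2) can be written as
$$w_k+q_k(c_k-\eta_k\epsilon_k)g_k=\beta_kd_{k-1}+c_kq_kg_{k-1}.$$
Using this at index $k+1$, together with (3.4), we obtain
$$z_{k+1}=x_k+(\alpha_k+\beta_{k+1}M_{k+1})d_k+c_{k+1}M_{k+1}q_{k+1}g_k=x_k+M_kw_k+\nu_kg_k .$$

By (3.1) and (3.4), $|M_kq_k-\alpha_k|\le2.2\sigma\alpha_k$. The two errors in (3.6) are therefore at most $(2.2(b-1)+1.1b)\sigma\alpha_k$ and $(2.2(b-1)+1.1)\sigma\alpha_k$, respectively. This proves (3.6). Since $c_k\ge1/2$, $c_{k+1}\le c_k+1/2$ and $\alpha_{k+1}\le\alpha_k$, it follows that
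$$0<\mu_k\le b\alpha_k,\qquad\mu_k-\nu_k\ge(\tfrac12-8b\sigma)\alpha_k>0 .$$

Finally, let $a_k=g_k^T(\hat x_k-x^*)=g_k^T(x_k-x^*)\ge0$. Then
$$\begin{aligned}\|z_k-x^*\|^2&=\|\hat x_k-x^*\|^2+2\mu_ka_k+\mu_k^2N_k,\\ \|z_{k+1}-x^*\|^2&=\|\hat x_k-x^*\|^2+2\nu_ka_k+\nu_k^2N_k,\end{aligned} \tag{3.8}$$
and subtraction gives (3.7). □

The point $\hat x_k$ is the projection of $z_k$ onto the Solodov–Svaiter hyperplane $\{x:g_k^T(x-x_k)=0\}$. So $z_{k+1}$ is a relaxed projection of $z_k$, with relaxation factor $1-\nu_k/\mu_k$. For constant parameters and small $\sigma$, this factor is close to $1/(\eta-1)$, which lies in $(0,2)$ exactly when $\eta>3/2$.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds. Then the sequence $\{x_k\}$ generated by Algorithm 1 converges to a point $\bar x\in X^*$, and for every $x^*\in X^*$,*
$$\sum_{k\ge0}\alpha_k^2N_k\le\frac2\delta\big(\|x_0-x^*\|+2b\alpha_0\|g_0\|\big)^2. \tag{3.9}$$
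*If $g$ is locally Lipschitz, only finitely many trial steps are rejected, so each iteration eventually costs one evaluation of $g$. If, in addition, $\operatorname{dist}(x,X^*)\le\kappa\|g(x)\|$ near $\bar x$ for some $\kappa$, then the convergence is R-linear.*

*Proof.* The proof has three steps.

**I. A decreasing function.** Fix $x^*\in X^*$ and define
$$\Phi_k=\|z_k-x^*\|^2-\mu_k^2N_k+(1+\delta)\alpha_k^2N_k=\|\hat x_k-x^*\|^2+2\mu_ka_k+(1+\delta)\alpha_k^2N_k .$$
Since $\|\hat x_k-x_k\|\le\alpha_k\|g_k\|$, $a_k\ge0$ and $0<\mu_k\le b\alpha_k$, we have
$$\tfrac12\|x_k-x^*\|^2\le\Phi_k\le\big(\|x_k-x^*\|+2b\alpha_k\|g_k\|\big)^2. \tag{3.10}$$
By (3.7),
$$\Phi_{k+1}-\Phi_k\le\nu_k^2N_k-\mu_{k+1}^2N_{k+1}+(1+\delta)(\alpha_{k+1}^2N_{k+1}-\alpha_k^2N_k).$$
Write $\gamma=\alpha_{k+1}/\alpha_k\in(0,1]$ and $c=c_{k+1}$, so that $|\gamma c-1|\le b-1$. From (2.5) and (3.6),
$$\begin{aligned}\nu_k^2N_k&\le\big((\gamma c-1)^2+8b^2\sigma\big)\alpha_k^2N_k,\\ \mu_{k+1}^2N_{k+1}&\ge\gamma^2(c-5b\sigma)^2\alpha_k^2N_k\ge(\gamma^2c^2-10b^2\sigma)\alpha_k^2N_k,\\ (1+\delta)\alpha_{k+1}^2N_{k+1}&\le\big((1+\delta)\gamma^2+2b^2\sigma\big)\alpha_k^2N_k .\end{aligned}$$
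As $2c\ge1+\delta$ and $20b^2\sigma\le\delta/2$, these estimates give
$$\frac{\Phi_{k+1}-\Phi_k}{\alpha_k^2N_k}\le1-2\gamma c+(1+\delta)(\gamma^2-1)+\frac\delta2\le-\frac\delta2-(1+\delta)\gamma(1-\gamma)\le-\frac\delta2. \tag{3.11}$$
Together with (3.10), this proves (3.9) and shows that $\{x_k\}$ is bounded.

**II. Convergence.** Suppose that $\inf_k\|g_k\|>0$. Then $\alpha_k\to0$ by (3.9), so the trial step $2\alpha_k$ is rejected for infinitely many $k$. For these $k$,
$$\|g(x_k+2\alpha_kd_k)-g_k\|>\sigma\inf_j\|g_j\| .$$
But $\alpha_k\|d_k\|\le2\alpha_k\|g_k\|\to0$, which contradicts the uniform continuity of $g$ on bounded sets. Hence a subsequence of $\{x_k\}$ converges to some $\bar x\in X^*$. Take $x^*=\bar x$. By (3.10), $\Phi_k\to0$ along this subsequence. Since $\Phi_k$ is nonincreasing, $\Phi_k\to0$ and $x_k\to\bar x$.

**III. The locally Lipschitz case.** All iterates and trial points lie in one ball, on which $g$ has a Lipschitz constant $L$. Every trial step of size at most $\sigma/(2L)$ passes (2.4). Thus only finitely many halvings occur, and $\alpha_k$ eventually equals some $\alpha>0$.

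Under the error bound, let $\Phi_k^*$ be the infimum of $\Phi_k$ over $x^*\in X^*$. For large $k$, (3.10) and (3.11) give
$$\Phi_k^*\le(\kappa+2b\alpha)^2N_k,\qquad 0\le\Phi_{k+1}^*\le\Phi_k^*-\tfrac\delta2\alpha^2N_k .$$
So $\Phi_k^*$, $N_k$ and $\|x_{k+1}-x_k\|$ tend to zero geometrically. □

Estimate (3.9) controls only the best iterate. To control the last one, we apply monotonicity at the auxiliary points $p_k=x_k-\alpha\eta_ky_{k-1}$. Put
$$G_k=g(p_k),\qquad\Lambda_k=\|G_k\|^2+\|y_{k-1}\|^2,\qquad Y_k=\max\{\|y_k\|,\|y_{k-1}\|,\|y_{k-2}\|\}.$$

**Theorem 3.5.** *Let $g$ be monotone and $L$-Lipschitz, and run Algorithm 1 with $\alpha_{-1}=\alpha\le\sigma/(2L)$. Then $\alpha_k=\alpha$ and $|\Lambda_k-N_k|\le0.005N_k$ for all $k$, and*
$$\Lambda_{k+1}-\Lambda_k\le-(2\eta_{k+1}-3)\|y_k\|^2-\|y_k-y_{k-1}\|^2+8b^2\sigma Y_k^2. \tag{3.12}$$

*Proof.* The step $\alpha$ always passes (2.4), because $\|d_k\|\le2\|g_k\|$. Write $G_k=g_k+e_k$. Then
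$$\|e_k\|\le\alpha Lb\|y_{k-1}\|\le\tfrac12b\sigma\|y_{k-1}\|,$$
and the bound on $\Lambda_k-N_k$ follows from (2.4) and (2.5).

Let $\theta_k=1-c_k\epsilon_k>0$ and $v_k=\eta_{k+1}y_k-y_{k-1}$. By (3.2),
$$p_{k+1}-p_k=-\alpha(\theta_kg_k+v_k-r_k)=-\alpha\theta_k(g_k+v_k+\rho_k),\qquad\rho_k=\frac{(1-\theta_k)v_k-r_k}{\theta_k}.$$
Moreover,
$$\|\rho_k\|\le\frac{1.05\sigma\,(b^2-1+2b)}{1-1.05\,b\sigma}\,Y_k\le2b^2\sigma Y_k .$$
Monotonicity at $p_k$ and $p_{k+1}$ gives $(G_{k+1}-G_k)^T(g_k+v_k+\rho_k)\le0$. Consequently,
$$\begin{aligned}\|G_{k+1}\|^2-\|G_k\|^2&\le(G_{k+1}-G_k)^T(G_{k+1}+G_k-2g_k-2v_k-2\rho_k)\\&=(y_k+e_{k+1}-e_k)^T(y_k-2v_k+e_{k+1}+e_k-2\rho_k)\\&\le y_k^T(y_k-2v_k)+8b^2\sigma Y_k^2 .\end{aligned}$$
The last line uses $\|e_{k+1}\pm e_k\|\le b\sigma Y_k$ and $\|y_k-2v_k\|\le2.5\,bY_k$. Now (3.12) follows from the identity
$$y_k^T(y_k-2v_k)=-(2\eta_{k+1}-3)\|y_k\|^2-\|y_k-y_{k-1}\|^2-\|y_k\|^2+\|y_{k-1}\|^2. \qquad\square$$

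**Theorem 3.6.** *Suppose that Assumption 3.1 and the hypotheses of Theorem 3.5 hold. Then for every $k$,*
$$\|g_k\|^2\le\frac{3\operatorname{dist}(x_0,X^*)^2}{\delta\alpha^2(k+1)}. \tag{3.13}$$
*Moreover, $\|g_k\|=o(k^{-1/2})$ for each fixed problem.*

*Proof.* We have $8b^2\sigma Y_k^2\le\frac\delta3(\|y_k\|^2+\|y_{k-1}\|^2+\|y_{k-2}\|^2)$. So, by (3.12), the sequence
$$\Psi_k=\Lambda_k+\tfrac\delta3\big(2\|y_{k-1}\|^2+\|y_{k-2}\|^2\big)$$
is nonincreasing. Also $0.99N_k\le\Psi_k\le1.01N_k$, and hence $N_k\le1.03N_j$ whenever $j\le k$.

Since $\|g_0\|\le L\operatorname{dist}(x_0,X^*)$ and $2b\alpha L\le1/80$, (3.9) gives
$$\sum_jN_j\le\frac{2.06\operatorname{dist}(x_0,X^*)^2}{\delta\alpha^2}.$$
Averaging the inequality $N_k\le1.03N_j$ over $0\le j\le k$ proves (3.13). Averaging it over $k/2\le j\le k$ proves $kN_k\to0$. □

## 4. Sharpness results

Identify $\mathbb R^2$ with $\mathbb C$ and consider the rotation
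$$g(x)=i\omega x,\qquad\omega>0. \tag{4.1}$$
It is monotone and $\omega$-Lipschitz, and its only zero is the origin. Extending it by zero gives the same example in every dimension $n\ge2$.

Write $w_k=i\tau_kg_k$ with $\tau_k$ real, so that $\tau_0=0$. Put $h_k=\omega\alpha_k$ and $u_k=h_k(1+\tau_k^2)-\tau_k$. Then $y_k=ih_kd_k$ and $g_{k+1}=(1-h_k\tau_k-ih_k)g_k$. It follows that
$$\overline{g_{k+1}}\,d_k=-(1+iu_k)N_k,\qquad\overline{g_{k+1}}\,y_k=h_k(u_k-i)N_k .$$
In particular, $N_{k+1}\|d_k\|^2=(1+u_k^2)N_k^2$. Substitution in (2.2) gives the exact recursion
$$\frac{N_{k+1}}{N_k}=(1-h_k\tau_k)^2+h_k^2,\qquad\tau_{k+1}=h_k\,\frac{c_{k+1}-u_k^2}{1+u_k^2}. \tag{4.2}$$

**Theorem 4.1.** *Apply (1.2) to (4.1) from $x_0\ne0$, with $d_0=-g_0$ and arbitrary steps $\alpha_k>0$. Suppose that each later direction is either $-g_k$ or is given by (2.1) with $\eta_k\le3/2$. Then $\|x_k\|\ge\|x_0\|$ for all $k$. The same holds for the NTTRMIL directions (2.14)–(2.16) of [17], for all values $t\ge0$ and $\varphi\in(0,1)$ of their parameters.*

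*Proof.* Let $s_k=\max\{\tau_k,0\}$. A restart gives $\tau_{k+1}=0$, and otherwise $c_{k+1}\le1/2$. In both cases $s_{k+1}\le h_k/2$ by (4.2). For all real $h$ and $s$,
$$\big((1-hs)^2+h^2\big)(1+2s^2)-\Big(1+\frac{h^2}2\Big)=\frac12\big(2s-h(1+2s^2)\big)^2+h^2s^2\ge0 .$$
Since $N_{k+1}/N_k\ge(1-h_ks_k)^2+h_k^2$, we obtain
$$\frac{N_{k+1}}{1+2s_{k+1}^2}\ge\frac{N_{k+1}}{1+h_k^2/2}\ge\frac{N_k}{1+2s_k^2}.$$
Hence $N_k\ge N_0$, which is the first claim.

NTTRMIL either restarts, takes $\eta_{k+1}=0$, or takes a positive multiple of
$$\|y_k\|^2-g_{k+1}^Ty_k-t\alpha_k\|d_k\|^2=h_k\tau_kN_k-t\alpha_k\|d_k\|^2$$
as $\eta_{k+1}$. If $\tau_k\le0$, it therefore restarts or has $\eta_{k+1}\le0$, and in either case $\tau_{k+1}\le0$. By induction, the first claim applies. □

Theorems 3.4 and 4.1 answer our question. For $n\ge2$ and a constant $\eta$, some rule for positive step sizes makes (1.2) and (2.1) solve every solvable continuous monotone equation if and only if $\eta>3/2$.

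We next show that (3.13) is sharp. The use of a slow rotation for this purpose follows [5].

**Theorem 4.2.** *Fix $L>0$, a constant parameter $\eta>3/2$, a constant step $\alpha>0$, and an integer $k\ge1/(2(2\eta-3)\alpha^2L^2)$. There is $\omega\le L$ such that the iteration (1.2), (2.1) applied to (4.1) from any $x_0\ne0$ satisfies*
$$\|g_k\|^2\ge\frac{\|x_0\|^2}{4(2\eta-3)\alpha^2k}.$$

*Proof.* Choose $\omega$ so that $h=\alpha\omega$ satisfies $h^2=1/(2(2\eta-3)k)$. By (4.2), $\tau_j\le(\eta-1)h$ for all $j$. Therefore
$$\frac{N_{j+1}}{N_j}\ge1-(2\eta-3)h^2=1-\frac1{2k}.$$
Bernoulli's inequality gives $N_k\ge N_0/2=\omega^2\|x_0\|^2/2$, as claimed. □

Theorem 3.6 requires $\alpha L$ to be at most a small multiple of $2\eta-3$. Near the threshold, convergence holds for much larger steps. The rotation turns out to be, to leading order, the worst of all Lipschitz monotone maps, including nonlinear and nonsmooth ones.

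**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Consider (1.2), (2.1) with a constant parameter $\eta\in(3/2,2]$ and a constant step $\alpha$, and let $h=\alpha L\le1/320$.*

1. *If $2\eta-3\ge h^2+Ch^3$, then for every monotone $L$-Lipschitz map with a zero and every $x_0$, the iterates converge to a zero.*
2. *If $2\eta-3\le h^2-Ch^3$, then $\|x_k\|\to\infty$ for (4.1) with $\omega=L$ and any $x_0\neq0$.*

*Consequently, if $h^*(\eta)$ is the supremum of all $\bar h$ such that the conclusion of part 1 holds whenever $0<\alpha L<\bar h$, then*
$$h^*(\eta)=\sqrt{2\eta-3}+O(2\eta-3)\qquad\text{as }\eta\downarrow3/2 .$$

*Proof.* Put $c=\eta-1$ and $\delta=2c-1$. All constants in $O(\cdot)$ below are absolute. Steps I–III prove part 1, and Step IV proves part 2.

**I. Negligible terms.** By Theorem 3.5, the iteration is a run of Algorithm 1 with $b=2$ and $\sigma=2h$. Thus Theorems 3.2, 3.3 and 3.5 apply, since none of them uses part 2 of Assumption 3.1. Neighbouring values of $N_k$ differ by a factor $1+O(h)$. By (2.3),
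$$\|w_k\|\le h\|g_k\|,\qquad\|y_k\|^2\le h^2(1+h^2)N_k. \tag{4.3}$$
Let $S_m=\sum_{k=0}^mN_k$. Summing (3.12) gives
$$N_m+\sum_{k=0}^{m-1}\|y_k-y_{k-1}\|^2=O(N_0+h^3S_m). \tag{4.4}$$

For real sequences, write $U_k\sim V_k$ if
$$\Big|\sum_{k=2}^m(U_k-V_k)\Big|=O(N_0+h^3S_m)\qquad\text{for all }m\ge2 .$$
If $U_k=O(N_k)$, then telescoping and (4.4) show that $U_{k\pm1}\sim U_k$. We have the identities
$$2\epsilon_kN_k=N_k-N_{k-1}+\|y_{k-1}\|^2,$$
$$2y_{k-1}^Ty_{k-2}=\|y_{k-1}\|^2+\|y_{k-2}\|^2-\|y_{k-1}-y_{k-2}\|^2 .$$
With (4.4), they yield
$$\epsilon_kN_k\sim\tfrac12\|y_k\|^2,\qquad y_{k-1}^Ty_{k-2}\sim\|y_k\|^2. \tag{4.5}$$

Monotonicity gives $d_{k-1}^Ty_{k-1}\ge0$. Hence, for an absolute constant $C_0$,
$$\epsilon_kN_k=\|y_{k-1}\|^2+g_{k-1}^Ty_{k-1}\le\|y_{k-1}\|^2+w_{k-1}^Ty_{k-1}\le C_0h^2N_k .$$
It follows that
$$0\le h|\epsilon_k|N_k\le2C_0h^3N_k-h\epsilon_kN_k,$$
and the right side is $\sim0$ by (4.3) and (4.5). Therefore, with
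$$E_k=h^3+h\big(|\epsilon_{k-1}|+|\epsilon_k|+|\epsilon_{k+1}|+|\epsilon_{k+2}|\big),$$
every sequence that is $O(E_kN_k)$ is $\sim0$.

**II. Expansion of the decrease.** Let $\xi_k=q_k-1$. Identity (3.3) can be written as
$$\xi_k\|d_{k-1}\|^2=\epsilon_kN_k-\|y_{k-1}\|^2-y_{k-1}^Tw_{k-1}-\|w_{k-1}\|^2 .$$
In particular, $\xi_k=O(|\epsilon_k|+h^2)$. By (3.2),
$$w_{k-1}=-c\,y_{k-2}+O\big((|\epsilon_{k-1}|+h^2)\|g_k\|\big).$$
Since $\|d_{k-1}\|^2=(1+O(h))N_k$, we obtain
$$\xi_kN_k=\epsilon_kN_k-\|y_{k-1}\|^2+c\,y_{k-1}^Ty_{k-2}-c^2\|y_{k-2}\|^2+O(E_kN_k).$$
Thus, by (4.5),
$$\xi_kN_k\sim\big(c-c^2-\tfrac12\big)\|y_k\|^2. \tag{4.6}$$

Next, $\beta_k=(1+O(h))\epsilon_k$, so (3.4) gives $M_k/\alpha=1+\epsilon_{k+1}+O(h|\epsilon_{k+1}|)$. Any product of two of the quantities $\epsilon_k,\epsilon_{k+1},\epsilon_{k+2},\xi_k,\xi_{k+1}$ is $O(E_k)$. Hence (3.5) gives
$$\begin{aligned}\mu_k/\alpha&=c+c\epsilon_{k+1}+c\xi_k-(c+1)\epsilon_k+O(E_k),\\ \nu_k/\alpha&=c-1+c\epsilon_{k+2}+c\xi_{k+1}-\epsilon_{k+1}+O(E_k).\end{aligned}$$
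In the terms containing $\epsilon$ or $\xi$, replacing $N_k$ by a neighbouring value costs only $O(E_kN_k)$. We may therefore square, multiply by $N_k$ and shift indices. With (4.5) and (4.6), this gives
$$\begin{aligned}\alpha^{-2}(\mu_k^2-\nu_k^2)N_k&\sim\delta N_k+2c\,\xi_kN_k-2(c^2-c+1)\epsilon_kN_k\\&\sim\delta N_k-(1+c^2\delta)\|y_k\|^2 .\end{aligned} \tag{4.7}$$

**III. Convergence.** Sum (3.7) over $2\le k\le m$, and use (4.3), (4.7) and $c\le1$. For an absolute constant $C_1$,
$$\big(\delta-(1+\delta)h^2(1+h^2)\big)(S_m-S_1)\le\alpha^{-2}\|z_2-x^*\|^2+C_1(N_0+h^3S_m).$$
If $\delta\ge h^2+Ch^3$ with $C$ large enough, the first factor on the left exceeds $C_1h^3$. Hence $\sum_kN_k<\infty$.

By (3.6) and (3.7), the increases of $\|z_k-x^*\|^2$ are then summable, so this quantity converges for each $x^*\in X^*$. Also $z_k-x_k\to0$ and $g_k\to0$. Thus $\{x_k\}$ is bounded and has a cluster point $\bar x\in X^*$. Taking $x^*=\bar x$ shows that $x_k\to\bar x$.

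**IV. Divergence.** Suppose that $\delta\le h^2$, so that $c=\frac12+O(h^2)$. By (4.2), $|\tau_k|\le h$, $u_k=O(h)$ and
$$\tau_{k+1}=h\Big(c-\frac{(c+1)u_k^2}{1+u_k^2}\Big).$$
For $k\ge1$, it follows that $\tau_k=h/2+O(h^3)$ and $u_k=h/2+O(h^3)$. For $k\ge2$, we then have $\tau_k=ch-\frac38h^3+O(h^5)$, and so
$$\frac{N_{k+1}}{N_k}-1=h^2(1+\tau_k^2)-2h\tau_k=h^2(h^2-\delta)+O(h^6).$$
If $\delta\le h^2-Ch^3$ with $C$ large enough, this is at least $h^5$, which proves part 2.

For small $\delta$, part 1 applies to every $h\le\sqrt\delta-C\delta$, and part 2 applies to $h=\sqrt\delta+C\delta$. This gives the formula for $h^*(\eta)$. □

**Remark 4.4.** On the same rotation, the characteristic equation of (1.4) has a root on the unit circle when $h^2=(2c-1)/(c^2(2c+1))$. This is about $2(2c-1)$ for $c$ near $1/2$, twice the value in Theorem 4.3. So the nonlinear RMIL terms change the boundary at leading order.

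## 5. Application to the 3DOF robotic model

The planar arm considered in [17] has three joints and a two-dimensional task. Let $J\in\mathbb R^{2\times3}$ be the Jacobian of its kinematic map at a given time, and let $v\in\mathbb R^2$ be the required velocity of the end effector. A joint velocity $u$ can be selected by solving
$$\min_{u\in\mathbb R^3}\psi(u)\quad\text{subject to}\quad Ju=v, \tag{5.1}$$
where $\psi$ is convex, coercive and continuously differentiable. The optimality conditions form a system (1.1) with
$$g(u,\lambda)=\begin{bmatrix}\nabla\psi(u)+J^T\lambda\\ v-Ju\end{bmatrix}. \tag{5.2}$$
This map is continuous and monotone, but it is not a gradient when $J\ne0$. It has a zero whenever $J$ has rank two.

In that case, Theorem 3.4 shows that Algorithm 1 with $\eta_k=b=2$ and $\sigma=1/160$ converges from any starting point to a solution of (5.1) and a multiplier. Its direction is simply $2d_k^{\rm RMIL2}-d_k^{\rm RMIL1}$. The result covers costs such as $\psi(u)=\sum_i|u_i|^{3/2}$, whose gradient is not locally Lipschitz.

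If $\psi$ is piecewise linear-quadratic, for example a kinetic energy plus quadratic penalties on joint speed limits, then $g$ is piecewise affine. By Robinson's theorem [16], a piecewise affine map with a zero satisfies $\operatorname{dist}(x,X^*)\le\kappa\|g(x)\|$ for some $\kappa$ whenever $\|g(x)\|$ is small enough. The convergence is then R-linear.

## 6. Conclusion

The hybridization parameter of the three-term RMIL family sets the relaxation factor of an implicit hyperplane projection. For $\eta\le3/2$, no rule for positive steps lets the plain iteration solve even a planar rotation. For each fixed $\eta>3/2$, Algorithm 1 with a sufficiently small $\sigma$ solves every solvable continuous pseudomonotone equation. The useful combinations of the two directions are therefore extrapolations, outside the convex range.

For solvable Lipschitz monotone equations, we also found the sharp last-iterate order for small constant steps and the asymptotic step size limit at the threshold. The constants in Section 3 are not optimized, and no numerical experiments are reported. The exact value of $h^*(\eta)$, and the effect of the restart rule of [17] when $\eta>3/2$, remain open.
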